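\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\mm}{\mathbf m}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\norm{#1}_{P_X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Minimax Testing for Repeated Measurements\\ with Unequal Cluster Sizes}
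\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether large and small clusters of repeated measurements are worth more together than separately. Responses may be binary, count, or continuous, and each unit has its own bounded random mean function. For estimating a $\beta$-H\"older marginal mean on $[0,1]^d$ the answer is no: the union of two designs has the rate of the better one. For testing the marginal mean the answer is yes. When $\beta\geq3d/4$, we prove that for all cluster sizes the squared minimax separation radius is of order
\[
 \max_{0\leq k\leq n}\min\bigl\{N_k^{-4\beta/(4\beta+d)},\ (kN_k)^{-1/2}\bigr\},
\]
where $N_k$ is the sample size left when each of the $k$ largest units is reduced to one measurement. There are no logarithmic factors, and the within-unit covariance is unknown. The threshold $3d/4$ is sharp: below it, an unknown covariance costs a polynomial factor for some designs. For every $\beta>0$, we also show that $k$ densely measured units and $\ell\geq k$ singletons have the exact rate $\min\{\ell^{-4\beta/(4\beta+d)},\,k^{-2}+(k\ell)^{-1/2}\}$, which can be polynomially faster than the rate of either group.
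\end{abstract}

\section{Introduction}

Many studies measure their units very unevenly. A health survey may examine most participants once and monitor a small subgroup intensively, and a few frequent visitors may account for most entries in a clinical database. The two kinds of units carry different information. A densely measured unit describes one individual accurately, but that individual may be atypical. A large collection of singletons represents the population well, but resolves little fine structure. It is natural to ask what can be learned about the population mean from both at once.

Classical methods combine unequal clusters by weighting. Mixed models and generalized estimating equations derive their weights from a fitted or working covariance \citep{lairdware1982,liangzeger1986}. For nonparametric mean estimation, \citet{caiyuan2011} found the transition between sparse and dense sampling, \citet{zhangwang2018} optimized the unit weights, and \citet{cai2024} obtained minimax rates, up to logarithms, for smooth curves with heterogeneous sampling frequencies.

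Testing has its own rates. With $N$ independent observations, a $\beta$-smooth departure on $[0,1]^d$ is detectable when its squared norm exceeds a multiple of $N^{-4\beta/(4\beta+d)}$ \citep{ingster2003}. For identically distributed vectors, the boundary is governed by the Frobenius norm of the covariance \citep{chenqin2010,blanchard2021}. \citet{garg2023} test the average of heterogeneous discrete distributions using the same number of draws from each, and \citet{patilea2026} develop a goodness-of-fit test for sparse longitudinal functional data.

Two recent papers are closest to this one. \citet{li2026} introduced the generalized model used here, in which the unit-specific mean functions are bounded but need not be smooth. That paper proves an oracle inequality for estimation with arbitrary cluster sizes and scalar unit weights, and a lower bound for balanced designs. \citet{mostafaiy2026} test a specified mean curve for $d=1$ using equal unit weights. Over Sobolev balls they obtain the squared rate $n^{-1}+(nm_H)^{-4\beta/(4\beta+1)}$, where $m_H$ is the harmonic mean of the cluster sizes, with a matching lower bound under their conditions. The harmonic mean is bounded as soon as a fixed fraction of the units are singletons, so this rate does not register the large units in a mixed design. To our knowledge, the testing rate for arbitrary cluster sizes has not been determined.

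We determine this rate for $\beta\geq3d/4$, and show that the formula holds for all designs if and only if $\beta\geq3d/4$. The rate has a feature that estimation lacks. Take $d=\beta=1$, with $\ell$ singletons and $\ell^{4/5}$ densely measured units. Each group alone has squared separation rate $\ell^{-4/5}$. Together they have rate $\ell^{-9/10}$. The reason is that the between-unit covariance has bounded trace, so it can be large in only a few directions. The large units locate those directions and test all the others. The singletons are then left with a problem of low dimension.

Our general test uses two standard devices from the papers above: generalized least squares weights, and the inner product of two independent estimates. Our lower bounds use Ingster's mixture method. The idea that data-rich and data-poor groups play complementary roles also appears in meta-learning of mixed linear regressions \citep{kong2020}. The contributions here are the rates, the bound on the cost of estimating the weights, a second test that needs no covariance estimate, and the construction showing that $3d/4$ is a true threshold.

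Section~\ref{sec:model} states the model and the estimation benchmark. Section~\ref{sec:test} constructs the test, and Section~\ref{sec:bounds} gives upper and lower bounds for arbitrary cluster sizes. Section~\ref{sec:two} treats large units and singletons at every smoothness and proves that the threshold is sharp. All proofs are in the appendix.

\paragraph{Notation.}
We write $a\wedge b=\min\{a,b\}$. The norm $\norm{\cdot}$ is Euclidean, $\norm{\cdot}_F$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $\pnorm{g}^2=\int g^2\,dP_X$. The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the model constants and the error level $\alpha$. They never depend on the number or sizes of the units. Throughout,
\[
 s=\frac{4\beta}{4\beta+d}.
\]

\section{Model and testing problem}\label{sec:model}
\subsection{Observations and cluster sizes}
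A design is a deterministic list $\mm=(m_1,\ldots,m_n)$ of positive integers, ordered so that $m_1\geq\cdots\geq m_n$. Put $N=\sum_im_i$. Let $M_1,\ldots,M_n$ be independent copies of a jointly measurable random function $M$ on $[0,1]^d$. Given these functions, the pairs $(X_{ij},Y_{ij})$, $1\leq j\leq m_i$, are independent. Their conditional law depends only on $M_i$, through the same map for all $(i,j)$, and
\begin{equation}\label{eq:model}
 X_{ij}\mid M_i\sim P_X,\qquad \E(Y_{ij}\mid X_{ij},M_i)=M_i(X_{ij}).
\end{equation}
The marginal mean is $\mu_0=\E M$. The design enters our rates through the capped sample size
\[
 S(t)=\sum_{i=1}^n(m_i\wedge t),\qquad t\geq1,
\]
which increases from $S(1)=n$ to $N$.

\subsection{Regularity conditions and separation radius}
Let $\mu_*$ be a specified measurable function and put $\Delta=\mu_0-\mu_*$. We test
\[
 H_0:\Delta=0\qquad\text{against}\qquad H_1(\varepsilon):\pnorm{\Delta}\geq\varepsilon .
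\]
The H\"older ball $\mathcal H_d^\beta(R)$ consists of functions whose derivatives through order $\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of that order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

\begin{assumption}\label{ass:model}
The law $P_X$ has a density with values in $[\pi_-,\pi_+]\subset(0,\infty)$. Almost surely, $\norm{M-\mu_*}_\infty\leq C_M$ and $\Var(Y_{ij}\mid X_{ij},M_i)\leq\sigma^2$. The departure $\Delta$ belongs to $\mathcal H^\beta_d(R)$.
\end{assumption}

As in \citet{li2026}, no smoothness is required of $M$. The condition on $\Delta$ holds for some $R$ when $\mu_0$ and $\mu_*$ lie in a $\beta$-H\"older ball on the logit, log, or identity scale.

Fix $\alpha\in(0,1)$. A test \emph{detects at radius} $\varepsilon$ over a class of laws if its largest type I error plus its largest type II error against $H_1(\varepsilon)$ is at most $\alpha$. An empty alternative contributes zero. Our upper bounds hold over all laws satisfying Assumption~\ref{ass:model}, with $P_X$ unknown.

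Our lower bounds hold over smaller classes. Take $P_X$ uniform. Fix the Bernoulli, Poisson, or unit-variance Gaussian family and a compact interval $I$ of its means. Suppose that $[\mu_*(x)-a_0,\mu_*(x)+a_0]\subset I$ for all $x$ and some $a_0>0$. Let $\mathfrak P$ be the class of laws \eqref{eq:model} with this response family, $I$-valued $M$, and $\Delta\in\mathcal H_d^\beta(R)$. The minimax separation radius $\varepsilon_*(\mm)$ is the infimum of the radii at which some test detects over $\mathfrak P$.

\subsection{Estimation benchmark}
For comparison, define
\[
 e^2(\mm)=\sup_{t\geq1}\min\Bigl\{t^{-2\beta/d},\frac{t}{S(t)}\Bigr\}.
\]

\begin{proposition}[No joint gain in estimation]\label{prop:est}
For every $\beta>0$ and every design,
\[
 \inf_{\widetilde\mu}\sup_{\mathfrak P}\E\pnorm{\widetilde\mu-\mu_0}^2\asymp e^2(\mm).
\]
If $\mm$ is the union of designs $\mm'$ and $\mm''$, then $e(\mm)\asymp e(\mm')\wedge e(\mm'')$.
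\end{proposition}

The first statement is the counterpart, for nonsmooth unit effects, of the non-private rate of \citet{cai2024}. It is attained by scalar weights proportional to capped cluster sizes.

\section{Test statistic}\label{sec:test}
\subsection{Unit scores}
Call $K$ \emph{admissible} if $K=J^d$ for an integer $J\geq1$, and partition $[0,1]^d$ into $K$ cubes of side $1/J$. For every real $t\geq1$, each of $[2^{-d}t,t]$ and $[t,2^dt]$ contains an admissible number. Let $\phi=(\phi_1,\ldots,\phi_p)\T$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on this partition. Then $K\leq p\leq CK$. With $\varsigma^2=\pi_+(C_M^2+\sigma^2)$, define
\[
 z_{ij}=\varsigma^{-1}\{Y_{ij}-\mu_*(X_{ij})\}\phi(X_{ij}),\qquad
 \vartheta_i=\E(z_{ij}\mid M_i),\qquad
 \theta=\E\vartheta_i,\qquad \Lambda=\E\vartheta_i\vartheta_i\T .
\]
Let $\cG$ be the convex set of positive semidefinite $p\times p$ matrices with trace at most one.

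\begin{proposition}[Score moments and signal]\label{prop:score}
Under Assumption~\ref{ass:model}, $\E(z_{ij}z_{ij}\T\mid M_i)\preceq I_p$, $\norm{\vartheta_i}\leq1$, and $\Lambda\in\cG$. For $1\leq\nu\leq m_i$,
\begin{equation}\label{eq:scorecov}
 \Cov\Bigl(\frac1\nu\sum_{j\leq\nu}z_{ij}\Bigr)\preceq\Cov(\vartheta_i)+\frac{I_p}{\nu}\preceq\Lambda+\frac{I_p}{\nu}.
\end{equation}
Under $H_0$, $\theta=0$. If $\pnorm{\Delta}\geq CK^{-\beta/d}$, then $\norm{\theta}\geq c\pnorm{\Delta}$.
\end{proposition}

We keep the first $\bar m_i=m_i\wedge K$ measurements of unit $i$ and put $Z_i=\bar m_i^{-1}\sum_{j\leq\bar m_i}z_{ij}$.

\subsection{Working covariance}
Divide the ordered units into the folds $\mathcal I_0=\{1,4,7,\ldots\}$, $\mathcal I_1=\{2,5,8,\ldots\}$ and $\mathcal I_2=\{3,6,9,\ldots\}$. The first fold estimates $\Lambda$ from within-unit pairs:
\[
 Q=\sum_{i\in\mathcal I_0}\bar m_i(\bar m_i-1),\qquad
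 \widehat\Lambda=\frac1Q\sum_{i\in\mathcal I_0}\ \sum_{\substack{j,j'\leq\bar m_i\\ j\ne j'}}z_{ij}z_{ij'}\T,
\]
with $\widehat\Lambda=0$ if $Q=0$. The working covariance $\widehat G$ is the Frobenius projection of $\widehat\Lambda$ onto $\cG$.

\subsection{Matrix weights}
For $a\in\{1,2\}$, $i\in\mathcal I_a$ and $g\in[0,1]$, set
\[
 v_a(g)=\Bigl\{\sum_{i'\in\mathcal I_a}\frac1{g+1/\bar m_{i'}}\Bigr\}^{-1},\qquad
 w_i(g)=\frac{v_a(g)}{g+1/\bar m_i}.
\]
These functions act on $\widehat G$ through its eigenvalues. The test statistic is
\begin{equation}\label{eq:T}
 T=\widehat\theta_1\T\widehat\theta_2,\qquad
 \widehat\theta_a=\sum_{i\in\mathcal I_a}w_i(\widehat G)Z_i .
\end{equation}
In a direction where $\widehat G$ is large, units receive comparable weights. In a direction where it vanishes, all retained measurements receive the same weight.

Three summaries of the design appear in the bound:
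\begin{equation}\label{eq:delta}
 \gamma_K=\max_{1\leq t\leq K}\frac{\sqrt t}{S(t)},\qquad
 A_K=\frac{\sum_i\bar m_i^2}{S(K)^2},\qquad
 \delta_K=\gamma_K+\min\Bigl\{A_K,\Bigl(\frac K{S(K)}\Bigr)^{3/2}\Bigr\}.
\end{equation}
The test rejects when $\bar m_1\leq S(K)/4$ and $T>C_1\delta_K$. The first condition excludes designs dominated by one unit and ensures that all three folds are nonempty.

\section{Separation bounds}\label{sec:bounds}
\subsection{Upper bound}
\begin{theorem}[Matrix-weighted test]\label{thm:upper}
Under Assumption~\ref{ass:model}, there are constants $C_1$ and $C$ such that, for every design and every admissible $K$, the test detects at radius $\varepsilon$ whenever
\begin{equation}\label{eq:upper}
 \varepsilon^2\geq C\{K^{-2\beta/d}+\delta_K\}.
\end{equation}
If $m_1\leq N/4$ and the true matrix $\Cov(\vartheta_i)$ is used in place of $\widehat G$, the same statement holds with $\delta_K$ replaced by $\gamma_K$ in the test and in \eqref{eq:upper}.
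\end{theorem}

Thus $K^{-2\beta/d}$ is the approximation error, $\gamma_K$ is the stochastic error with known covariance, and the minimum in \eqref{eq:delta} bounds the cost of estimating the covariance.

With scalar weights $q_i$, the covariance bound \eqref{eq:scorecov} gives instead a stochastic term of order $\sum_iq_i^2(1+\sqrt K/m_i)$. Its smallest value is of order $\sqrt K/S(\sqrt K)$. This is at least $\gamma_K$ and can be polynomially larger.

\subsection{Rates for arbitrary cluster sizes}
Define
\begin{equation}\label{eq:rho}
 \rho^2(\mm)=\sup_{t\geq1}\min\Bigl\{t^{-2\beta/d},\frac{\sqrt t}{S(t)}\Bigr\},\qquad
 N_k=k+\sum_{i>k}m_i .
\end{equation}

\begin{proposition}[Explicit form]\label{prop:formula}
For every design, with the convention $0^{-1/2}=\infty$,
\[
 \rho^2(\mm)\asymp\max_{0\leq k\leq n}\min\{N_k^{-s},(kN_k)^{-1/2}\}.
\]
If all $m_i=m$, then $\rho^2(\mm)\asymp n^{-1}+(nm)^{-s}$.
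\end{proposition}

\begin{corollary}[Attainable rate]\label{cor:rate}
Suppose that $\beta\geq3d/4$, or that $\beta>0$ and the design is balanced. With an admissible $K\in[2^{-d}\rho(\mm)^{-d/\beta},\rho(\mm)^{-d/\beta}]$, the test detects at radius $C\rho(\mm)$. The known-covariance version does so for every $\beta>0$ and every design with $m_1\leq N/4$.
\end{corollary}

\subsection{Lower bound}
\begin{theorem}[Minimax separation rate]\label{thm:lower}
For each of the three response families, every $\beta>0$, and every design, $\varepsilon_*(\mm)\geq c\rho(\mm)$. Consequently, if $\beta\geq3d/4$, then uniformly over all designs
\begin{equation}\label{eq:main}
 \varepsilon_*^2(\mm)\asymp\max_{0\leq k\leq n}\min\bigl\{N_k^{-4\beta/(4\beta+d)},(kN_k)^{-1/2}\bigr\}.
\end{equation}
\end{theorem}

The contrast with Proposition~\ref{prop:est} can be read from the definitions. The function $t/S(t)$ is monotone, so estimation is decided at a single resolution. The function $\sqrt t/S(t)$ need not be monotone. A test must succeed at every resolution up to the bias cutoff, and different units can serve different resolutions.

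As an example, take $m_i=\lceil(n/i)^2\rceil$ and $\beta\geq3d/4$. Then $S(t)\asymp n\sqrt t$ for $1\leq t\leq n^2$, so $\varepsilon_*^2\asymp n^{-1}$. Testing has the parametric rate although half of the units have at most four measurements. The harmonic mean is bounded, so the harmonic-mean rate is $n^{-s}$. The scalar-weight bound above gives $n^{-8\beta/(8\beta+d)}$.

\section{Large units and singletons}\label{sec:two}
\subsection{A test without covariance estimation}
In this section the design has $k\geq2$ units of size $m$ and $\ell\geq k$ units of size one. Let $\widetilde Z_i$ be the average of all $m$ scores of unit $i\leq k$, and let $\widetilde\theta$ be the average of the $\ell$ singleton scores. Define
\begin{equation}\label{eq:cross}
 V_i=\widetilde Z_i\T\widetilde\theta,\qquad
 \widetilde T=\frac1k\Bigl\{\Bigl(\sum_{i\leq k}V_i\Bigr)^2+\sum_{i\leq k}V_i^2\Bigr\}^{1/2}.
\end{equation}
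Under an alternative, between-unit variation may cancel the signal in $\sum_iV_i$. Variation large enough to do so is detected by $\sum_iV_i^2$.

\subsection{Rates at every smoothness}
\begin{theorem}[Two cluster sizes]\label{thm:two}
Let $\beta>0$, and put
\[
 r=\min\bigl\{\ell^{-s},\ k^{-2}+(k\ell)^{-1/2}+(km\ell)^{-s/2}\bigr\}.
\]
Under Assumption~\ref{ass:model}, there is a test that detects at radius $C\sqrt r$. For each of the three response families,
\begin{align}
 \varepsilon_*^2(\mm)&\geq c\min\{\ell^{-s},\ k^{-2}+(k\ell)^{-1/2}\},\label{eq:twoA}\\
 \varepsilon_*^2(\mm)&\geq c\,(r\wedge k^{-3/2})/\log\ell.\label{eq:twoB}
\end{align}
\end{theorem}

Hence $r$ is the exact rate once $m$ is large enough that $(km\ell)^{-s/2}\leq k^{-2}+(k\ell)^{-1/2}$. It is the rate up to one logarithm whenever $r\lesssim k^{-3/2}$.

For instance, take $k\asymp\ell^{1/3}$ and $m$ large. The large units alone have rate $\ell^{-1/3}$. The singletons alone have rate $\ell^{-s}$, which is arbitrarily slow when $d/\beta$ is large. Together they have rate at most $\ell^{-2/3}$ in every dimension and at every smoothness. The term $k^{-2}$ comes from departures carried by a fraction of order $1/k$ of the population, which the large units may miss entirely.

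\subsection{The smoothness threshold}
\begin{corollary}[Sharpness of $3d/4$]\label{cor:sharp}
For every $\beta<3d/4$, there are $c>0$ and designs with $N\to\infty$ and $m_1/N\to0$ such that $\varepsilon_*(\mm)\geq N^c\rho(\mm)$. Therefore \eqref{eq:main} holds uniformly over designs if and only if $\beta\geq3d/4$.
\end{corollary}

By Corollary~\ref{cor:rate}, the radius $C\rho(\mm)$ is attainable on these same designs when the covariance is known. The polynomial loss is therefore due to the unknown covariance, and no test avoids it.

For $\beta<3d/4$ we have determined the rate only for balanced designs and in the two regimes described after Theorem~\ref{thm:two}. A formula for every design in that range remains open. Our tests also use $\beta$ and the constants of Assumption~\ref{ass:model}; we do not study adaptation to them.

\appendix
\section*{Appendix}
\section{Scores and working covariance}
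\subsection{Proof of Proposition~\ref{prop:score}}
For a unit vector $v\in\RR^p$, we have $\pnorm{v\T\phi}^2\leq\pi_+$. The conditional second moment of $Y_{ij}-\mu_*(X_{ij})$ given $(X_{ij},M_i)$ is at most $C_M^2+\sigma^2$. Hence $\E\{(v\T z_{ij})^2\mid M_i\}\leq1$. Jensen's inequality gives $\norm{\vartheta_i}\leq1$, so $\tr\Lambda\leq1$. The law of total covariance gives \eqref{eq:scorecov}.

Next, $\theta=\varsigma^{-1}\int\Delta\phi\,dP_X$, which vanishes under $H_0$. Taylor expansion on each cube gives $f=b\T\phi$ with $\norm{f-\Delta}_\infty\leq C'K^{-\beta/d}$. If $\pnorm{\Delta}\geq2C'K^{-\beta/d}$, then
\[
 \varsigma\,b\T\theta=\int\Delta f\,dP_X\geq\tfrac12\pnorm{\Delta}^2,\qquad
 \norm{b}\leq\pi_-^{-1/2}\pnorm{f}\leq\tfrac32\pi_-^{-1/2}\pnorm{\Delta}.
\]
Cauchy--Schwarz yields $\norm{\theta}\geq\pi_-^{1/2}\pnorm{\Delta}/(3\varsigma)$. \qed

\subsection{Error of the working covariance}
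\begin{lemma}\label{lem:pilot}
We always have $\norm{\widehat G-\Lambda}_F\leq2$. If $Q>0$, then $\E\norm{\widehat G-\Lambda}_F^2\leq7p^2/Q$.
\end{lemma}
\begin{proof}
Matrices in $\cG$ have Frobenius norm at most one, which proves the first claim. For the second, consider a unit with $\nu=\bar m_i\leq p$ retained measurements, and write $z_j=\vartheta+\epsilon_j$. Given $M_i$, the $\epsilon_j$ are independent and centered, with second moment $\E(\norm{\epsilon_j}^2\mid M_i)\leq p$. Expand
\[
 \sum_{j\ne j'}z_jz_{j'}\T
 =\nu(\nu-1)\vartheta\vartheta\T
 +(\nu-1)\sum_j(\vartheta\epsilon_j\T+\epsilon_j\vartheta\T)
 +\sum_{j\ne j'}\epsilon_j\epsilon_{j'}\T .
\]
The expectation is $\nu(\nu-1)\Lambda$. The three terms are conditionally orthogonal, so the expected squared Frobenius norm is at most
\[
 \nu^2(\nu-1)^2+4(\nu-1)^2\nu p+2\nu(\nu-1)p^2\leq7\nu(\nu-1)p^2 .
\]
Summing variances over independent units gives $\E\norm{\widehat\Lambda-\Lambda}_F^2\leq7p^2/Q$. Projection onto the convex set $\cG$ does not increase the distance to $\Lambda\in\cG$.
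\end{proof}

\section{Upper bound for arbitrary cluster sizes}
\subsection{Covariance of the weighted scores}
Let $\Sigma_a=\Cov(\widehat\theta_a\mid\widehat G)$ for $a=1,2$, and put $\kappa=\bar m_1/S(K)$.

\begin{lemma}\label{lem:cov}
If $\kappa\leq1/4$, then $\E\norm{\Sigma_a}_F\leq C\delta_K$. If in addition $\widehat G$ is replaced by $\Cov(\vartheta_i)$, then $\norm{\Sigma_a}_F\leq C\gamma_K$.
\end{lemma}
\begin{proof}
\emph{Size of the folds.} Let $S_a(t)=\sum_{i\in\mathcal I_a}(m_i\wedge t)$. Each unit is at least as large as the next two, so $3S_a(t)\geq S(t)-2(m_1\wedge t)$. Each ratio $(m_i\wedge t)/(m_1\wedge t)$ is nonincreasing in $t$. Thus $(m_1\wedge t)/S(t)$ is nondecreasing, and is at most $\kappa$ for $t\leq K$. It follows that
\begin{equation}\label{eq:fold}
 S_a(t)\geq S(t)/6,\qquad 1\leq t\leq K .
\end{equation}

\emph{Decomposition.} Write $W_i=w_i(\widehat G)$. The folds are independent, and $\sum_{i\in\mathcal I_a}w_i(g)^2(g+1/\bar m_i)=v_a(g)$. By \eqref{eq:scorecov},
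\begin{equation}\label{eq:decomp}
 0\preceq\Sigma_a\preceq\sum_{i\in\mathcal I_a}W_i(\Lambda+I_p/\bar m_i)W_i
 =v_a(\widehat G)+\sum_{i\in\mathcal I_a}W_i(\Lambda-\widehat G)W_i .
\end{equation}
The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound the last two terms. With $\Cov(\vartheta_i)\in\cG$ in place of $\widehat G$, the first inequality of \eqref{eq:scorecov} shows that only the first term is needed.

\emph{First term.} For $g\in[0,1]$, let $t=K\wedge g^{-1}\in[1,K]$. Then $(g+1/\bar m_i)^{-1}\geq(m_i\wedge t)/2$. By \eqref{eq:fold},
\[
 v_a(g)^2\leq\frac{144}{S(t)^2}\leq\frac{144\gamma_K^2}{t}\leq144\gamma_K^2(g+K^{-1}).
\]
The eigenvalues $g_1,\ldots,g_p$ of $\widehat G$ sum to at most one. Therefore
\begin{equation}\label{eq:first}
 \norm{v_a(\widehat G)}_F^2\leq144\gamma_K^2(1+p/K)\leq C\gamma_K^2 .
\end{equation}

\emph{Second term.} Put $x_i=(g+1/\bar m_i)^{-1}$, so that $dx_i/dg=-x_i^2$. With sums over $\mathcal I_a$, Cauchy--Schwarz gives
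\[
 \frac{d}{dg}\sum_iw_i(g)^2
 =\frac{2(\sum_ix_i^2)^2-2\sum_ix_i^3\sum_ix_i}{(\sum_ix_i)^3}\leq0 .
\]
Hence $\sum_iw_i(g)^2\leq B_a:=\sum_{i\in\mathcal I_a}\bar m_i^2/S_a(K)^2$. In an eigenbasis of $\widehat G$, the last term of \eqref{eq:decomp} is obtained by multiplying entry $(j,j')$ of $\Lambda-\widehat G$ by $\sum_iw_i(g_j)w_i(g_{j'})\in[0,B_a]$. Its norm is thus at most $B_a\norm{\widehat G-\Lambda}_F$.

By \eqref{eq:fold}, $B_a\leq36A_K$, so this norm is at most $72A_K$. The ordering of the units also gives $\sum_{i\in\mathcal I_a}\bar m_i(\bar m_i-1)\leq Q$, whence
\[
 B_a\leq\frac{36Q}{S(K)^2}+\frac6{S(K)} .
\]
Use the second bound of Lemma~\ref{lem:pilot} for the first summand and the first bound for the second. Since $Q\leq KS(K)$ and $1/S(K)\leq\gamma_K$,
\[
 B_a\E\norm{\widehat G-\Lambda}_F
 \leq\frac{36\sqrt7\,p\sqrt Q}{S(K)^2}+\frac{12}{S(K)}
 \leq C\Bigl(\frac K{S(K)}\Bigr)^{3/2}+12\gamma_K .
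\]
This also holds when $Q=0$. Combining the two bounds with \eqref{eq:first} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We have $A_K\geq\kappa^2$ and $K/S(K)\geq\kappa$. If $\kappa>1/4$, then $\delta_K>1/16$. Since $\pnorm{\Delta}\leq C_M$, the alternative is then empty for large $C$, and the test never rejects.

Suppose $\kappa\leq1/4$. Given $\widehat G$, the vectors $\widehat\theta_1,\widehat\theta_2$ are independent. Both have mean $\theta$, because the weights in each fold sum to $I_p$. Thus $\E(T\mid\widehat G)=\norm{\theta}^2$, and with $F=\norm{\Sigma_1}_F+\norm{\Sigma_2}_F$,
\[
 \Var(T\mid\widehat G)=\theta\T(\Sigma_1+\Sigma_2)\theta+\tr(\Sigma_1\Sigma_2)\leq\norm{\theta}^2F+F^2 .
\]
Taking square roots and then expectations, Lemma~\ref{lem:cov} gives
\[
 \E\bigl|T-\norm{\theta}^2\bigr|\leq C_2\bigl(\norm{\theta}\sqrt{\delta_K}+\delta_K\bigr).
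\]
Take $C_1=2C_2/\alpha$. By Markov's inequality, the type I error is at most $\alpha/2$. If $\norm{\theta}^2\geq2C_1\delta_K$, the type II error is at most
\[
 2C_2\Bigl(\frac{\sqrt{\delta_K}}{\norm{\theta}}+\frac{\delta_K}{\norm{\theta}^2}\Bigr).
\]
By Proposition~\ref{prop:score}, this is at most $\alpha/2$ under \eqref{eq:upper} with $C$ large. For the known-covariance statement, monotonicity of $(m_1\wedge t)/S(t)$ gives $\kappa\leq m_1/N\leq1/4$, and we use the second part of Lemma~\ref{lem:cov}. \qed

\subsection{Proofs of Proposition~\ref{prop:formula} and Corollary~\ref{cor:rate}}
Since the sizes are ordered, $S(t)=\min_{0\leq k\leq n}(kt+\sum_{i>k}m_i)$. For $t\geq1$, the $k$th expression lies between $\max\{kt,N_k\}$ and twice that value. Hence, within a factor of two, $\rho^2$ equals
\[
 \max_{0\leq k\leq n}\ \sup_{t\geq1}\ \min\Bigl\{\frac{\sqrt t}{N_k},\ t^{-2\beta/d},\ \frac1{k\sqrt t}\Bigr\}.
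\]
The first function increases and the other two decrease. The first meets the second at $t=N_k^{2d/(4\beta+d)}\geq1$, with value $N_k^{-s}$. For $k\geq1$ it meets the third at $t=N_k/k\geq1$, with value $(kN_k)^{-1/2}$. The supremum is the smaller of these values. For a balanced design, $\sqrt t/S(t)=\max\{1/(n\sqrt t),\sqrt t/(nm)\}$, which gives the last claim of the proposition.

For the corollary, note that $n^{-1}\leq\rho^2\leq1$, and put $t_0=\rho^{-d/\beta}\geq1$. For $1\leq t<t_0$ we have $t^{-2\beta/d}>\rho^2$, so \eqref{eq:rho} forces $\sqrt t/S(t)\leq\rho^2$. This extends to $t_0$ by continuity, and is immediate if $t_0=1$. For the stated $K$, therefore, $\gamma_K\leq\rho^2$ and $K^{-2\beta/d}\leq4^\beta\rho^2$. This settles the known-covariance case. In general,
\[
 \Bigl(\frac K{S(K)}\Bigr)^{3/2}\leq(\sqrt K\rho^2)^{3/2}\leq\rho^{\,3-3d/(4\beta)},
\]
which is at most $\rho^2$ when $\beta\geq3d/4$. For a balanced design, $A_K=1/n\leq\rho^2$. In both cases $\delta_K\leq2\rho^2$, and Theorem~\ref{thm:upper} applies. \qed

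\section{Lower bound for arbitrary cluster sizes}\label{app:lower}
\subsection{Sign submodels}
Fix a nonzero $\psi\in C_c^\infty((1/4,3/4)^d)$ with $\norm{\psi}_\infty\leq a_0$. For $K=J^d$, let $x_1,\ldots,x_K$ be the lower corners of the cubes, and put $\psi_q(x)=\psi\{J(x-x_q)\}$. For a random vector $\xi\in\{-1,1\}^K$ with mean $\bar\xi$, set
\[
 M=\mu_*+\sum_{q=1}^K\xi_q\psi_q .
\]
Then $M$ is $I$-valued and $\Delta=\sum_q\bar\xi_q\psi_q$. The supports are disjoint and separated by at least $1/(2J)$. Scaling therefore gives a constant $c_\psi>0$ such that
\begin{equation}\label{eq:bumps}
 \pnorm{\Delta}^2=\frac{\norm{\bar\xi}^2}{K}\int\psi^2,\qquad
 \norm{\bar\xi}_\infty\leq c_\psi K^{-\beta/d}\ \Longrightarrow\ \Delta\in\mathcal H_d^\beta(R).
\end{equation}

Say that unit $i$ \emph{visits} cube $q$ if one of its covariates lies there. The \emph{sign data} consist of the cube of every measurement and the values $\xi_{iq}$ for all visited pairs $(i,q)$. In each response family, the observations can be generated from the sign data by a Markov kernel that does not depend on the law of $\xi$. It thus suffices to bound distances between laws of the sign data.

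We use the following standard reduction. Suppose a mixture of null laws and a second mixture are within total variation distance $u$. Suppose also that the second prior gives mass at least $1-u'$ to members of $\mathfrak P$ satisfying $H_1(\varepsilon)$. Then the two errors of any test sum to at least $1-u-u'$. We also use $2\TV^2\leq\KL\leq\log(1+\chi^2)$.

\begin{lemma}\label{lem:sign}
Let $\omega$ be a uniform sign and $0\leq\eta\leq1$. Given $\omega$, draw $\nu$ independent signs with mean $\eta\omega$. The Kullback--Leibler divergence of their joint law from the uniform law is at most $\eta^4\nu(\nu-1)/2$.
\end{lemma}
\begin{proof}
Since $\binom\nu{2j}\leq\binom\nu2^j/j!$,
\[
 1+\chi^2=\tfrac12\{(1+\eta^2)^\nu+(1-\eta^2)^\nu\}=\sum_{j\geq0}\binom\nu{2j}\eta^{4j}\leq\exp\Bigl\{\binom\nu2\eta^4\Bigr\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Under the null, let $\xi$ be uniform. Under the alternative, draw $\omega\in\{-1,1\}^K$ uniformly, once for all units, and let the $\xi_q$ be independent with means $\eta\omega_q$. Let $\nu_q$ be the number of units that visit cube $q$. It is a sum of independent indicators, so
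\begin{equation}\label{eq:visits}
 \E\nu_q\leq\sum_i\Bigl(1\wedge\frac{m_i}K\Bigr)=\frac{S(K)}K,\qquad
 \E\nu_q(\nu_q-1)\leq\frac{S(K)^2}{K^2}.
\end{equation}
The cubes of the measurements have the same law under both hypotheses. Given them, the signs in different cubes are independent. Lemma~\ref{lem:sign} therefore bounds the divergence of the alternative mixture from the null by
\begin{equation}\label{eq:kl}
 \eta^4S(K)^2/(2K).
\end{equation}
Take $\eta^2=c\min\{K^{-2\beta/d},\sqrt K/S(K)\}$ with $c$ small. By \eqref{eq:bumps}, all alternatives belong to $\mathfrak P$ and have $\pnorm{\Delta}^2=\eta^2\int\psi^2$. By \eqref{eq:kl}, the total variation distance is less than $1-\alpha$. Hence $\varepsilon_*^2\gtrsim\min\{K^{-2\beta/d},\sqrt K/S(K)\}$.

For real $t\geq1$, use an admissible $K\in[2^{-d}t,t]$. This loses at most a factor $2^{d/2}$, so $\varepsilon_*^2\gtrsim\rho^2$. Proposition~\ref{prop:formula} and Corollary~\ref{cor:rate} now give \eqref{eq:main}. \qed

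\subsection{Proof of Proposition~\ref{prop:est}}
For the upper bound, use $\widetilde\mu=\mu_*+\varsigma\,\phi\T\sum_i\bar m_iZ_i/S(K)$. Since $P_X$ is uniform, $\E\widetilde\mu-\mu_*$ is the orthogonal projection of $\Delta$ onto the span of $\phi$. By \eqref{eq:scorecov} and $A_K\leq K/S(K)$, the risk is at most
\[
 C\{K^{-2\beta/d}+A_K+p/S(K)\}\lesssim K^{-2\beta/d}+K/S(K).
\]
As in the proof of Corollary~\ref{cor:rate}, an admissible $K\in[2^{-d}e^{-d/\beta},e^{-d/\beta}]$, with $e=e(\mm)$, makes this at most $Ce^2(\mm)$.

For the lower bound, use the preceding alternatives with fixed $\omega$ and $\eta^2=c\min\{K^{-2\beta/d},K/S(K)\}\leq1/4$. Flipping $\omega_q$ changes $\Delta$ only on cube $q$, by squared distance $4\eta^2K^{-1}\int\psi^2$. By \eqref{eq:visits}, the divergence between the two laws is at most $\E(\nu_q)\,\eta\log\{(1+\eta)/(1-\eta)\}\leq3\eta^2S(K)/K\leq3c$. For small $c$, each $\omega_q$ is thus misclassified with average probability at least $1/4$ by any rule. Decode $\omega_q$ from $\widetilde\mu$ by the nearer candidate on cube $q$ and sum over cubes, as in Assouad's lemma \citep[Chapter~2]{tsybakov2009}. The risk is at least $\frac14\eta^2\int\psi^2$, and optimizing over $K$ gives a multiple of $e^2(\mm)$.

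For a union, $S=S'+S''$, so $e(\mm)\leq e(\mm')\wedge e(\mm'')$. Conversely, let $t'$ and $t''$ attain the suprema for $\mm'$ and $\mm''$, and put $t=\max\{t',t''\}$. The functions $t/S'(t)$ and $t/S''(t)$ are nondecreasing. Hence $t^{-2\beta/d}$, $t/S'(t)$ and $t/S''(t)$ are all at least $e^2(\mm')\wedge e^2(\mm'')$, and $t/S(t)$ is at least half of this number. \qed

\section{Proofs for large units and singletons}
\subsection{Upper bound in Theorem~\ref{thm:two}}
The singletons form a balanced design, so Corollary~\ref{cor:rate} gives the squared radius $C\ell^{-s}$. If $km<\ell$, then $r=\ell^{-s}$ and we are done. Assume $km\geq\ell$. We show that \eqref{eq:cross} attains the other term in $r$.

Define a norm on $\RR^k$ by $\norm{x}_*^2=(\sum_ix_i)^2+\sum_ix_i^2$, so that $\widetilde T=\norm{V}_*/k$. Put $V_i^0=\vartheta_i\T\theta$. Then
\[
 V_i-V_i^0=(\widetilde Z_i-\vartheta_i)\T\theta+\widetilde Z_i\T(\widetilde\theta-\theta).
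\]
The first summands are independent and centered, with variances at most $\norm{\theta}^2/m$. Their expected squared $\norm{\cdot}_*$ norm is at most $2k\norm{\theta}^2/m$. For the second summands, $\widetilde\theta$ is independent of the large units, $\Cov(\widetilde\theta)\preceq I_p/\ell$, and $\E\norm{\widetilde Z_i}^2\leq1+p/m$. Their expected squared norm is at most
\[
 \frac1\ell\Bigl\{\E\Bigl\|\sum_i\widetilde Z_i\Bigr\|^2+\sum_i\E\norm{\widetilde Z_i}^2\Bigr\}
 \leq\frac{k^2\norm{\theta}^2+2k(1+p/m)}{\ell}.
\]
Let $\widetilde\delta=\{(1+p/m)/(k\ell)\}^{1/2}$. Since $1/(km)\leq1/\ell\leq\widetilde\delta$,
\begin{equation}\label{eq:crosserror}
 k^{-1}\E\norm{V-V^0}_*\leq C_3\bigl(\norm{\theta}\widetilde\delta^{1/2}+\widetilde\delta\bigr).
\end{equation}
Under $H_0$, $V^0=0$. Rejecting when $\widetilde T>2C_3\widetilde\delta/\alpha$ therefore has type I error at most $\alpha/2$.

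Now let $v=\norm{\theta}^2>0$. The $V_i^0$ are independent and identically distributed, with mean $v$ and $(V_i^0)^2\leq v$. Put $w=\E(V_i^0)^2$ and $b=\alpha/16$. If $w\leq bkv^2$, Chebyshev's inequality gives
\[
 \PP\Bigl(\sum_iV_i^0<kv/2\Bigr)\leq\frac{4w}{kv^2}\leq\frac\alpha4 .
\]
If $w>bkv^2$, then $\E(V_i^0)^4\leq vw$ gives
\[
 \PP\Bigl\{\sum_i(V_i^0)^2<kw/2\Bigr\}\leq\frac{4v}{kw}\leq\frac4{bk^2v}.
\]
In either case, if $v\geq Ck^{-2}$, then $\norm{V^0}_*/k\geq v\sqrt{b/2}$ with probability at least $1-\alpha/4$. By \eqref{eq:crosserror} and Markov's inequality, the type II error is at most $\alpha/2$ once $v\geq C(k^{-2}+\widetilde\delta)$.

By Proposition~\ref{prop:score}, the test detects at squared radius
\[
 C\bigl[K^{-2\beta/d}+k^{-2}+(k\ell)^{-1/2}+\{K/(km\ell)\}^{1/2}\bigr].
\]
An admissible $K\asymp(km\ell)^{d/(4\beta+d)}$ completes the proof. \qed

\subsection{Rare-unit submodel and proof of \texorpdfstring{\eqref{eq:twoA}}{the first lower bound}}
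Here $N_k=k+\ell\leq2\ell$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:formula} give $\varepsilon_*^2\gtrsim\ell^{-s}\wedge(k\ell)^{-1/2}$. It remains to prove $\varepsilon_*^2\gtrsim\ell^{-s}\wedge k^{-2}$.

Take an admissible $K\asymp\ell^{2d/(4\beta+d)}$ and $\eta^2=c(\ell^{-s}\wedge k^{-2})$. Under the null, $\xi$ is uniform. Under the alternative, draw $\omega\in\{-1,1\}^K$ uniformly. Each unit independently has $\xi=\omega$ with probability $\eta$, and a uniform $\xi$ otherwise. Then $\bar\xi=\eta\omega$, so these laws belong to $\mathfrak P$ for small $c$ and have $\pnorm{\Delta}^2\asymp\eta^2$.

Replacing the $k$ large units by null units changes the alternative mixture by at most $k\eta$ in total variation. Each singleton shows one coordinate, with mean $\eta\omega_q$. By \eqref{eq:kl} applied to the singletons, the remaining divergence is at most $\eta^4\ell^2/(2K)\lesssim c^2$. The total variation distance is less than $1-\alpha$ for small $c$. \qed

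\subsection{Hidden-pattern submodel and proof of \texorpdfstring{\eqref{eq:twoB}}{the second lower bound}}
Put $r_0=\min\{k^{-3/2},\ell^{-s},(km\ell)^{-s/2}\}$. Since
\[
 r\wedge k^{-3/2}\leq r_0+\min\{\ell^{-s},k^{-2}+(k\ell)^{-1/2}\},
\]
it suffices by \eqref{eq:twoA} to prove $\varepsilon_*^2\gtrsim r_0/\log\ell$. This also follows from \eqref{eq:twoA} if $\ell<k^2$ or $r_0\leq C_0k^{-2}$, where $C_0\geq1$ is a large constant. We therefore assume $\ell\geq k^2$ and $r_0>C_0k^{-2}$. Together with $r_0\leq k^{-3/2}$, these give $\ell^{-1}\leq r_0\leq C_0^{-3}$.

\paragraph{Parameters.}
Choose an admissible $K\in[r_0^{-d/(2\beta)},2^dr_0^{-d/(2\beta)}]$. For a small constant $c_1$, set
\[
 D=\lceil(kr_0)^{-2}\rceil,\qquad\lambda=c_1/\log\ell,\qquad\eta^2=\lambda r_0D .
\]
Since $2/s=2+d/(2\beta)$, the definition of $r_0$ gives
\begin{equation}\label{eq:params}
 k\leq(kr_0)^{-2}\leq D\leq2(kr_0)^{-2},\qquad \ell^2r_0^2\leq K,\qquad km\ell r_0^2\leq K .
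\end{equation}
Also $\eta^2\leq2\lambda/(k^2r_0)\leq2\lambda\leq1/4$ and $\log K\lesssim\log\ell$.

\paragraph{Priors.}
Let $\Omega\in\{-1,1\}^{K\times D}$ and $\omega\in\{-1,1\}^D$ have independent uniform entries. Given these, each unit draws a type $L$ uniformly from $\{1,\ldots,D\}$ and then a sign $\tau$. The sign has mean zero under the null and mean $\eta\omega_L$ under the alternative. The unit's vector $\xi$ is $\tau$ times column $L$ of $\Omega$.

Under the null, $\bar\xi=0$ for every $\Omega$. Under the alternative,
\[
 \bar\xi=\frac\eta D\,y=\sqrt{\lambda r_0}\,\frac y{\sqrt D},\qquad y=\Omega\omega .
\]
The coordinates of $y$ are independent sums of $D$ uniform signs, and $\Var(y_q^2/D)\leq2$. By Hoeffding's and Chebyshev's inequalities, with probability at least $1-10/K$,
\[
 \norm{\bar\xi}_\infty\leq2\sqrt{\lambda r_0\log K},\qquad \norm{\bar\xi}^2/K\geq\lambda r_0/2 .
\]
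Since $K^{-\beta/d}\geq2^{-\beta}\sqrt{r_0}$, \eqref{eq:bumps} shows that for small $c_1$ the law then belongs to $\mathfrak P$, with $\pnorm{\Delta}^2\gtrsim\lambda r_0$. We now prove that the two mixtures are within total variation distance $7\lambda$.

\paragraph{The large units.}
Let $\cD$ record, for each large unit, its type $L_i$, its sign $\tau_i$, the cubes of its measurements, and the entries $\Omega_{qL_i}$ at those cubes. This determines the sign data of the large units. Let $k_j$ be the number of large units of type $j$. It is binomial with mean $k/D\leq1$, so
\begin{equation}\label{eq:binom}
 \sum_j\E k_j(k_j-1)\leq\frac{k^2}D,\qquad\sum_j\E k_j^2\leq2k,\qquad\sum_j\E k_j^3\leq5k .
\end{equation}
The types, cubes and recorded entries have the same law under both priors and are independent of $\omega$. Condition on them and apply Lemma~\ref{lem:sign} to the signs of each type. The divergence between the two laws of $\cD$ is at most
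\begin{equation}\label{eq:densekl}
 \frac{\eta^4k^2}{2D}=\frac{\lambda^2r_0^2k^2D}2\leq\lambda^2 .
\end{equation}

\paragraph{The posterior.}
In this paragraph and the next two, expectations are under the alternative mixture. Let $\Omega^\circ$ agree with $\Omega$ at the recorded entries and be zero elsewhere. Given $\cD$, the unrecorded entries of $\Omega$ and the coordinates of $\omega$ are mutually independent. The former are uniform, and the latter have means
\[
 \widehat\omega_j=\tanh\Bigl\{\operatorname{artanh}(\eta)\sum_{i\leq k:\,L_i=j}\tau_i\Bigr\},\qquad|\widehat\omega_j|\leq\eta k_j .
\]
The bound follows from subadditivity of $\tanh$ on $[0,\infty)$. Write $y=(\Omega-\Omega^\circ)\omega+\Omega^\circ\omega$. Hoeffding's lemma, applied first to the unrecorded entries and then to $\omega$, gives for all $x\in\RR^K$
\begin{equation}\label{eq:mgf}
 \E(e^{x\T y}\mid\cD)\leq\exp(x\T h+x\T\Upsilon x/2),\qquad
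 h=\Omega^\circ\widehat\omega,\quad\Upsilon=\Omega^\circ(\Omega^\circ)\T+DI_K .
\end{equation}

Let $\mathcal C_j$ be the set of recorded rows in column $j$, so that $|\mathcal C_j|\leq mk_j$. Given the types, signs and cubes, the recorded entries are independent and uniform. Given only the types, $|\mathcal C_j\cap\mathcal C_{j'}|$ has mean at most $m^2k_jk_{j'}/K$ for $j\ne j'$. By \eqref{eq:binom},
\begin{align}
 \E\norm{h}^2&=\E\sum_j\widehat\omega_j^2|\mathcal C_j|\leq5\eta^2mk,\label{eq:hbound}\\
 \E\norm{\Upsilon}_F^2&\leq2\E\Bigl\{\sum_j|\mathcal C_j|^2+\sum_{j\ne j'}|\mathcal C_j\cap\mathcal C_{j'}|\Bigr\}+2KD^2
 \leq4m^2k+\frac{2m^2k^2}K+2KD^2 .\label{eq:ubound}
\end{align}
Here we used $\norm{\Omega^\circ(\Omega^\circ)\T}_F=\norm{(\Omega^\circ)\T\Omega^\circ}_F$.

\paragraph{The singletons.}
Each singleton shows a cube $q$ and one sign. Under the null, these pairs are uniform, independent of each other, and independent of $\cD$. Under the alternative, given $(\Omega,\omega)$, they are independent of each other and of $\cD$, and the sign has mean $\bar\xi_q$. Let $\chi^2_\cD$ and $\TV_\cD$ compare the two conditional laws of the singletons given $\cD$. With $y'$ a conditionally independent copy of $y$, and $\bar\xi'=\eta y'/D$,
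\[
 1+\chi^2_\cD=\E\Bigl\{\Bigl(1+\frac{\bar\xi\T\bar\xi'}K\Bigr)^\ell\Bigm|\cD\Bigr\}
 \leq\E(e^{t\,y\T y'}\mid\cD),\qquad t=\frac{\ell\eta^2}{KD^2}=\frac{\ell\lambda r_0}{KD}.
\]
Apply \eqref{eq:mgf} to $y$ and then to $y'$. The last expectation can only increase when $y,y'$ are replaced by independent $N(h,\Upsilon)$ vectors. For independent scalars $G,G'\sim N(u,v)$ with $tv<1$,
\[
 \E e^{tGG'}=(1-t^2v^2)^{-1/2}\exp\{tu^2/(1-tv)\}.
\]
If $t\norm{\Upsilon}_F\leq1/2$, diagonalizing $\Upsilon$ gives $\log(1+\chi^2_\cD)\leq2t\norm{h}^2+t^2\norm{\Upsilon}_F^2$. Otherwise $4t^2\norm{\Upsilon}_F^2>1$. In both cases,
\begin{equation}\label{eq:condtv}
 \TV_\cD^2\leq t\norm{h}^2+4t^2\norm{\Upsilon}_F^2 .
\end{equation}

\paragraph{Completion.}
By \eqref{eq:params} and \eqref{eq:hbound}, $t\E\norm{h}^2\leq5\lambda^2km\ell r_0^2/K\leq5\lambda^2$. For the three terms of \eqref{eq:ubound}, use \eqref{eq:params}, in particular $\ell m/K\leq1/(kr_0^2)$, and $\ell\geq k^2$:
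\begin{align*}
 t^2m^2k&\leq\frac{\lambda^2}{kr_0^2D^2}\leq\frac{\lambda^2k}D\leq\lambda^2,\\
 \frac{t^2m^2k^2}K&\leq\frac{\lambda^2}{r_0^2D^2K}\leq\frac{\lambda^2k^4r_0^2}K\leq\lambda^2,\\
 t^2KD^2&=\frac{\lambda^2\ell^2r_0^2}K\leq\lambda^2 .
\end{align*}
Thus \eqref{eq:condtv} gives $\E\TV_\cD^2\leq37\lambda^2$. With \eqref{eq:densekl}, the total variation distance between the two joint laws is at most $\lambda/\sqrt2+\sqrt{37}\lambda\leq7\lambda$. At squared radius $c\lambda r_0$, the errors of any test therefore sum to at least $1-7\lambda-10/K$. This exceeds $\alpha$ when $c_1$ is small and $C_0$ is large. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
Write $3d/(4\beta)=1+4\zeta$ with $\zeta>0$, so that $s=3/(4+4\zeta)$. Take $k$ units of size $m=\lceil k^{1+3\zeta}\rceil$ and $\ell=\lceil k^{2+\zeta}\rceil$ singletons. Then $(km\ell)^{-s/2}\asymp k^{-3/2}$ and $\ell^{-s}\gtrsim k^{-3/2}$. By \eqref{eq:twoB},
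\[
 \varepsilon_*^2\gtrsim k^{-3/2}/\log k .
\]
On the other hand, $S(t)=\ell+k(m\wedge t)$. Hence $\sqrt t/S(t)\leq(k\ell)^{-1/2}$ for $t\leq m$, and $\sqrt t/S(t)\leq\sqrt t/(km)$ for $t>m$. It follows that
\[
 \rho^2\leq\max\{(k\ell)^{-1/2},(km)^{-s}\}
 \leq k^{-3/2}\max\{k^{-\zeta/2},k^{-s\zeta}\}.
\]
Since $N$ grows as a fixed power of $k$ and $m_1/N\leq1/k$, letting $k\to\infty$ proves the first claim. The second follows from it and Theorem~\ref{thm:lower}. \qed

\end{document}
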